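# A Sharp Barrier for Adaptive Mesh Covariance Steering with Actuator-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that optimizing the temporal mesh together with a covariance-steering policy can make the computed minimum time converge to the wrong value. We consider linear stochastic differential equations (SDEs) whose diffusion is linear in an actuator state, which an unconstrained input drives through $q$ integrators. The ratio of the longest to the shortest step is at most $\rho$, and countably many scalings of each target covariance are excluded. For the frozen-state discretization recently proposed by Pilipovsky, uniform meshes give the correct limit. For $q=1$, optimized meshes give the minimum time of a different SDE, whose noise intensity is divided by the Kantorovich constant $(1+\rho)^2/(4\rho)$. For even $q$, controllable drift and any $\rho>1$, they give the limit zero. We then exhibit one plant with $q=1$ on which the Kantorovich constant cannot be improved, in the worst case over boundary data, by any smooth linear one-step scheme that uses only the Brownian increment and propagates the noise-free states exactly. A second Gaussian variable per step and Brownian motion restores convergence for all $q$ and $\rho$.

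## I. INTRODUCTION

Covariance steering designs feedback laws that bring the first two moments of a stochastic system to a prescribed target [2]. For discrete-time linear systems with multiplicative noise it admits semidefinite formulations [3], [4]. For continuous-time systems with additive noise, optimality conditions for a free final time were recently obtained in [5].

Pilipovsky [1] treats multiplicative noise and a free final time together. Each step length is a decision variable, and the SDE is discretized by freezing the state in the diffusion and projecting the stochastic integral onto the Brownian increment. The discretization is supported by a one-step mean-square error bound [1, Thm. 1]. However, the optimizer chooses both the mesh and the input, and is rewarded whenever the model underestimates the noise. It is therefore natural to ask whether the optimal final time converges, and whether a more accurate scheme of the same form would do better.

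Related effects are known in deterministic optimal control. Free step sizes let an optimizer manipulate the integration error, which motivates step equilibration in [6], and spurious minimizers are reported in [7], [8]. Closest to our mechanism is the observation in [9] that midpoint quadrature can fail when the optimizer ranges over piecewise linear functions. In SDE simulation, steps that depend on future Brownian increments can produce a wrong limit [10], [11], whereas our meshes are deterministic. We know of no earlier result that identifies the limit produced by mesh optimization in covariance steering, or that gives a lower bound on the resulting bias for a class of schemes.

We answer both questions for linear plants with actuator-dependent noise. The theorems concern global optimal values of the pure minimum-time problem with an unconstrained input. The inputs in our constructions grow as the mesh is refined, so they do not contradict [1, Thm. 1], whose bound depends on the input.

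### Contributions

Under the assumptions of Sections III and IV, we prove the following.

1. The scheme of [1] converges on uniform meshes. On optimized meshes it divides the noise intensity by exactly the Kantorovich constant when $q=1$. It returns a vanishing final time when $q$ is even and the drift is controllable (Theorems 1 and 2).
2. For $q=1$, no one-channel scheme in the sense of Section V-B has a better worst-case constant. The mean-square optimal one can underestimate the final time by an arbitrarily large factor (Theorem 3).
3. Two noise channels per Brownian motion give the correct limit for every $q$ and every bounded step ratio (Theorem 4).

## II. NOTATION

The process $w=(w^{(1)},\dots,w^{(d)})$ is a Brownian motion for a filtration $\{\mathcal F_t\}$, where $\mathcal F_0$ may contain auxiliary random variables. A mesh has nodes $0=t_0<\dots<t_N$ and steps $h_k=t_{k+1}-t_k$. Its *ratio* is $\max_k h_k/\min_k h_k$. We abbreviate $x_k=x_{t_k}$, $\Delta w_k=w_{t_{k+1}}-w_{t_k}$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$. A *spline* is a $C^{q-1}$ function that is a polynomial of degree at most $q$ on each step. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, $[a;b]$ stacks vectors, and $\inf\emptyset=\infty$.

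## III. PROBLEM STATEMENT

Let $q\ge1$, and let the plant state $r_t\in\mathbb R^n$ and actuator state $v_t\in\mathbb R^m$ obey

$$
\mathrm dr_t=(Ar_t+Bv_t)\,\mathrm dt+\sum_{i=1}^d D_iv_t\,\mathrm dw_t^{(i)},\qquad \frac{\mathrm d^qv_t}{\mathrm dt^q}=u_t, \tag{1}
$$

where $\sum_iD_i^\top D_i\succ0$. The full state is $x=[r;y]$ with $y=[v;\dot v;\dots;v^{(q-1)}]$. For example, $v$ may be a thrust whose magnitude and pointing errors are proportional to it. For $q=1$, a piecewise constant $u$ is a first-order hold on that thrust.

Given $S_0,S_f\succ0$, the boundary conditions are

$$
x_0\sim\mathcal N\big(0,\operatorname{diag}(S_0,I)\big),\qquad \mathbb E[x_{t_f}x_{t_f}^\top]\preceq\operatorname{diag}(S_f,I). \tag{2}
$$

The terminal inequality is the condition enforced by the relaxed recursion [1, Eq. (40)], whose slack absorbs any deficit.

**Problem 1 (Minimum-time steering).** Minimize the deterministic time $t_f$ over progressively measurable, square-integrable inputs, subject to (1) and (2).

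We denote the infimum by $T^\star$. For $\nu>0$, we write $T^\star_\nu$ for the infimum when every $D_i$ is replaced by $\sqrt\nu D_i$, and call $\nu$ the *noise intensity*.

## IV. PROBLEM REFORMULATION

### A. Time Scaling

On a uniform normalized grid, the dilation variables $\sigma_k$ of [1] give the steps $h_k=\sigma_k/N$. Bounds $\sigma_{\min}\le\sigma_k\le\sigma_{\max}$ restrict both the final time and the shape of the mesh. To separate these effects, we require only that the ratio be at most $\rho\ge1$. Define the Kantorovich constant

$$
\kappa=\frac{(1+\rho)^2}{4\rho}. \tag{3}
$$

The bounds $0.4$ and $1.6$ used in [1] correspond to $\rho=4$ and $\kappa=25/16$.

### B. Discretization

The input is held at an $\mathcal F_{t_k}$-measurable, square-integrable value $u_k$ on each step, so that $v$ is a spline. The state $y$ is propagated exactly, and

$$
r_{k+1}=e^{Ah_k}r_k+\int_{t_k}^{t_{k+1}}e^{A(t_{k+1}-t)}Bv_t\,\mathrm dt+\Gamma(h_k)\sum_{i}D_i\int_{t_k}^{t_{k+1}}(\Lambda v)_t\,\mathrm dw^{(i)}_t, \tag{4}
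$$

where $\Gamma(h)=h^{-1}\int_0^he^{As}\mathrm ds$ and $\Lambda v$ approximates $v$. The *frozen scheme* takes $(\Lambda v)_t=v_k$ on $[t_k,t_{k+1})$. This is exactly [1, Eq. (24)] applied to (1) when the dilations equal their reference values, as they do at a fixed point of sequential convex programming.

**Problem 2 (Adaptive mesh steering).** Minimize $t_N$ over deterministic $N$-step meshes of ratio at most $\rho$ and over inputs $u_k$, subject to the discrete dynamics and (2).

For the frozen scheme we denote the infimum by $T_N^{\rm fr}(\rho)$. For every scheme in this paper, restricting the input to state feedback $u_k=K_kx_k$ leaves the infimum unchanged (Lemma 1, Appendix A).

### C. Moment Propagation

If the actuator could follow $v_t=K(t)r_t$ exactly, the covariance of $r$ at noise intensity $\nu\ge0$ would satisfy

$$
\dot\Sigma=(A+BK)\Sigma+\Sigma(A+BK)^\top+\nu\sum_iD_iK\Sigma K^\top D_i^\top,\qquad\Sigma(0)=S_0. \tag{5}
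$$

Let $\Theta_\nu(S)$ be the infimum of the times $T>0$ for which some continuous $K$ gives $\Sigma(T)\prec S$. A minimum time can jump as its target varies, and we exclude such jumps.

**Assumption 1 (Regular target).** For $\nu=1$ and $\nu=1/\kappa$,

$$
\lim_{c\downarrow1}\Theta_\nu(cS_f)=\Theta_\nu(S_f). \tag{6}
$$

Since $c\mapsto\Theta_\nu(cS)$ is monotone, this holds for all but countably many positive multiples of any $S\succ0$.

**Theorem 1 (Uniform meshes).** *Under Assumption 1, $T_N^{\rm fr}(1)\to T^\star$ as $N\to\infty$, for every $q\ge1$.*

*Proof:* See Appendix B. ∎

## V. LIMITS OF MESH OPTIMIZATION

### A. The Frozen Scheme

The mechanism is easiest to see for $q=1$. To leading order, the node value $v_k$ enters the drift with the trapezoidal weight $\omega_k=(h_{k-1}+h_k)/2$, while the frozen scheme weights its noise variance by $h_k$. A large value of $v_k$ is therefore undercharged when a long step is followed by a short one. The squared drift per unit variance satisfies

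$$
\frac{\omega_k^2}{h_k}\le\kappa\,h_{k-1}, \tag{7}
$$

because $(1+s)^2/(4s)\le\kappa$ for $s\in[1/\rho,\rho]$. Equality holds when long and short steps alternate with ratio $\rho$.

**Theorem 2 (Optimized meshes).** *Let $\rho>1$.*

*(i) If $q=1$ and Assumption 1 holds, then*

$$
\lim_{N\to\infty}T_N^{\rm fr}(\rho)=T^\star_{1/\kappa}.
$$

*(ii) If $q\ge3$ is odd and Assumption 1 holds, then $\limsup_NT_N^{\rm fr}(\rho)\le T^\star_{1/\kappa}$.*

*(iii) If $q$ is even and $(A,B)$ is controllable, then $T_N^{\rm fr}(\rho)\to0$, although $T^\star>0$ unless $S_0\preceq S_f$. If the ratio bound is replaced by $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ with $0<\sigma_{\min}<\sigma_{\max}$, the optimal value tends to $\sigma_{\min}$ for all $S_0,S_f\succ0$.*

*Proof:* See Appendix B. ∎

**Remark 1.** For the scalar plant $\mathrm dr=v\,\mathrm dt+Dv\,\mathrm dw$ with $S_f<S_0$, minimizing the right side of (5) over $K$ gives $\Theta_\nu(S_f)=\nu D^2\log(S_0/S_f)$. Every such target is regular. The limit in (i) is then $T^\star/\kappa$, which is $64\%$ of the true minimum time when $\rho=4$.

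**Remark 2.** For even $q$ there are periodic splines that vanish at every node. On a uniform mesh they have mean zero and correspond to the classical sampling zero at $-1$ [12]. On an alternating mesh their mean is nonzero, so they move the plant while the model registers no noise.

### B. One-Channel Schemes

One might try to remove the bias by evaluating the diffusion more accurately. Consider the following instance of (1) with $q=m=d=1$:

$$
\mathrm de=v\,\mathrm dw,\qquad\dot\zeta^{[0]}=v,\qquad\dot\zeta^{[1]}=\mathrm i\,\zeta^{[1]}+v,\qquad\dot v=u. \tag{8}
$$

Here $\zeta^{[0]}\in\mathbb R$ is an integrator, $\zeta^{[1]}\in\mathbb C$ is an oscillator, and $e$ is a transverse error. We put $\xi=[\zeta^{[0]};\operatorname{Re}\zeta^{[1]};\operatorname{Im}\zeta^{[1]}]$ and $r=[e;\xi]$.

A *one-channel scheme* propagates $\xi$ and $v$ exactly and sets

$$
e_{k+1}=e_k+\ell(h_k)^\top[x_k;u_k]\,\Delta w_k, \tag{9}
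$$

where $\ell\in C^2([0,\infty);\mathbb R^6)$ is any function with $\ell(0)^\top[x;u]=v$. The frozen scheme multiplies $\Delta w_k$ by $v_k$. The *midpoint scheme* multiplies it by $v_k+h_ku_k/2$. The latter is the conditional expectation of the exact update given $\mathcal F_{t_k}$ and $\Delta w_k$, so it has the smallest possible one-step mean-square error. Let $T_N^\ell(\rho)$ be the value of Problem 2 for (9).

**Theorem 3 (One-channel barrier).** *For the plant (8), fix a one-channel scheme, $\rho>1$ and $\nu>1/\kappa$. There are $S_0,S_f\succ0$ satisfying Assumption 1 such that $T^\star<\infty$ and*

$$
\limsup_{N\to\infty}T_N^\ell(\rho)<\min\{T^\star_\nu,\ \nu T^\star\}. \tag{10}
$$

*For the midpoint scheme the same holds for every $\nu>0$.*

*Proof:* See Appendix C. ∎

**Remark 3.** For $q=1$, Theorem 2(i) shows that the frozen scheme accounts in the limit for the fraction $1/\kappa$ of the true noise intensity. By Theorem 3, no one-channel scheme can guarantee a larger fraction. In this worst-case sense the scheme of [1] is optimal in its class. The class excludes schemes whose coefficients depend on $N$ or on neighboring steps, and schemes that add noise to noise-free states.

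### C. Two-Channel Schemes

Let $\Pi$ be the $L^2$ projection onto functions that are affine on each step, and take $\Lambda=\Pi$ in (4). With $\phi_k(t)=\sqrt3\,\big(2(t-t_k)/h_k-1\big)$ and all integrals over step $k$,

$$
\int(\Pi v)_t\,\mathrm dw^{(i)}_t=\Big(\frac1{h_k}\int v_t\,\mathrm dt\Big)\Delta w_k^{(i)}+\Big(\frac1{h_k}\int\phi_kv_t\,\mathrm dt\Big)\int\phi_k\,\mathrm dw^{(i)}_t. \tag{11}
$$

The two Gaussian factors are independent with variance $h_k$, and their coefficients are linear in $(x_k,u_k)$. On a given mesh, the moment recursion and matrix inequalities of [1] therefore apply with $2d$ channels. The second Gaussian variable is standard in higher-order SDE integrators [13]. Let $T_N^{\Pi}(\rho)$ be the value of Problem 2 for this scheme.

**Theorem 4 (Two channels suffice).** *Under Assumption 1, $T_N^\Pi(\rho)\to T^\star$ for every plant (1), every $q\ge1$ and every $\rho\in[1,\infty)$.*

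*Proof:* See Appendix D. ∎

## VI. NUMERICAL EXAMPLE

The effect also appears on coarse meshes and in mean steering, where it can be computed in closed form. Delete the oscillator from (8), write $\zeta=\zeta^{[0]}$, and start at the origin. At the final time, require $\mathbb E\zeta=1$, $\mathbb Ev=0$ and $\mathbb Ee^2\le\beta$. For the SDE,

$$
1=\Big(\mathbb E\int_0^{t_f} v\,\mathrm dt\Big)^2\le t_f\,\mathbb E\int_0^{t_f} v^2\,\mathrm dt\le t_f\beta,
$$

so every policy needs $t_f\ge1/\beta$.

In the frozen model, $\mathbb E\zeta_N=\sum_{k=1}^{N-1}\omega_k\mathbb Ev_k$ and $\mathbb Ee_N^2=\sum_{k=1}^{N-1}h_k\mathbb Ev_k^2$. By Cauchy–Schwarz, a mesh is feasible exactly when

$$
\mathcal S:=\sum_{k=1}^{N-1}\frac{\omega_k^2}{h_k}\ge\frac1\beta, \tag{12}
$$

in which case $v_k=\omega_k/(h_k\mathcal S)$ works. This plan is purely feedforward, so the input-covariance penalty of [1] vanishes on it.

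### A. Bounded Dilation

Take $N=30$ and $0.4\le\sigma_k\le1.6$, as in [1], and let $\beta=24/37$. The SDE requires $t_f\ge37/24\approx1.542$. However, the dilations $1.6,0.4,1.6,\dots$ give $\mathcal S=37/24$ with $t_f=1$. At the interior nodes, $v_k$ alternates between $60/37$ and $15/37$, and $\max_k|u_k|\approx122$.

| Mesh | $t_f$ | Predicted $\mathbb Ee^2$ | Actual $\mathbb Ee^2$ |
|---|---|---|---|
| Shortest feasible uniform | 1.595 | 0.649 | 0.641 |
| Alternating | 1 | 0.649 | 1.132 |

### B. Bounded Input

An input bound alone does not remove the effect. Impose $|u|\le1$ and only $\sigma_k\ge0$, as in [1, Problem 2]. Let $\beta\le1$ and $V=\beta^{1/3}$. Raise $v$ to $V$ in one step of length $2/V-V$, return it to zero in one step of length $V$, and give all other steps length zero. The distance covered is $1$ and the predicted variance is $V^3=\beta$. Hence the model accepts $t_f=2\beta^{-1/3}$ for every $N\ge2$. For $\beta=10^{-3}$ this is $20$, while the SDE requires at least $1000$.

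## VII. CONCLUSION

For linear plants with actuator-dependent noise and unconstrained input, a discretization that converges on uniform meshes can converge to the wrong minimum time once the mesh is optimized. For first-order actuators, the Kantorovich constant describes the frozen scheme exactly and is the best worst-case constant among one-channel schemes. A second channel removes the bias.

The exact limit for odd $q\ge3$ remains open. We make no claim about which local solution a particular solver finds. Nor do we claim a persistent bias when both the input and the step ratio are bounded independently of $N$, as in the experiments of [1].

## APPENDIX

### A. Auxiliary lemmas

Lemmas 1 and 2 use standard tools: the lifting $K\Sigma$ from covariance steering [3] and the Riccati equation for control-dependent noise [14].

**Lemma 1 (State feedback).** *For (4) and (9), if some input satisfies (2) on a given mesh, then so does a feedback $u_k=K_kx_k$.*

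*Proof:* Each update has the form $x_{k+1}=M_k[x_k;u_k]$ with a random matrix $M_k$ independent of $\mathcal F_{t_k}$. Thus $\mathbb E[x_{k+1}x_{k+1}^\top]$ is an order-preserving linear function of the second moment of $[x_k;u_k]$. Along the given process, let $K_kx_k$ be the linear least-squares estimate of $u_k$. The residual is orthogonal to $x_k$, so the second moment of $[x_k;u_k]$ dominates that of $[x_k;K_kx_k]$. By induction, the feedback with these gains has no larger second moment at any node. ∎

For $P\succ0$, put $R(P)=\sum_iD_i^\top PD_i$ and $Q(P)=PBR(P)^{-1}B^\top P$. For $\nu>0$, completing the square gives

$$
2r^\top PBv+\nu\,v^\top R(P)v\ge-\nu^{-1}r^\top Q(P)r, \tag{13}
$$

with equality at $v=-\nu^{-1}R(P)^{-1}B^\top Pr$. Let $P_\nu$ solve

$$
P'=A^\top P+PA-\nu^{-1}Q(P),\qquad P(0)=P_f\succ0. \tag{14}
$$

**Lemma 2 (Dual criterion).** *The solution $P_\nu$ exists and is positive definite on $[0,\infty)$. If $T\ge0$ satisfies*

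$$
\operatorname{tr}(P_fS_f)\ge\operatorname{tr}\big(P_\nu(T)S_0\big)\quad\text{for all }P_f\succ0, \tag{15}
$$

*then $\Theta_\nu(cS_f)\le T$ for all $c>1$. Under (6), it follows that $\Theta_\nu(S_f)\le T$.*

*Proof:* The inequality $P'\preceq A^\top P+PA$ bounds $P$ on bounded intervals. The inverse $W=P^{-1}$ satisfies

$$
W'=-AW-WA^\top+\nu^{-1}BR(P)^{-1}B^\top .
$$

Since $R(P)\succeq\|W\|^{-1}R(I)$, we have $\|W'\|\le C\|W\|$. So $W$ is also bounded on bounded intervals, which proves the first claim.

If $T=0$, then (15) gives $S_0\preceq S_f$, and $K=0$ on a short horizon suffices. Let $T>0$, and let $\mathcal R$ be the set of symmetric matrices that dominate $\Sigma(T)$ for some continuous $K$.

The set $\mathcal R$ is convex. Indeed, take solutions $(K_j,\Sigma_j)$ of (5) and convex weights $\lambda_j$. Put $\bar\Sigma=\sum\lambda_j\Sigma_j\succ0$ and $K=(\sum\lambda_jK_j\Sigma_j)\bar\Sigma^{-1}$. A Schur complement gives $K\bar\Sigma K^\top\preceq\sum\lambda_jK_j\Sigma_jK_j^\top$. Hence $\bar\Sigma$ solves (5) with gain $K$ and an added positive semidefinite forcing. The flow of (5) preserves the semidefinite order, so $\bar\Sigma$ dominates the unforced solution.

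Suppose $S_f\notin\overline{\mathcal R}$. By separation, some symmetric $P_f$ satisfies $\operatorname{tr}(P_fS_f)<\inf_{S\in\mathcal R}\operatorname{tr}(P_fS)$. Since $\mathcal R$ is upward closed, $P_f\succeq0$. Since its elements are positive semidefinite, we may add a small multiple of $I$ and assume $P_f\succ0$. The gain attaining equality in (13) at $P=P_\nu(T-t)$ keeps $\operatorname{tr}(P_\nu(T-t)\Sigma(t))$ constant. The infimum is therefore at most $\operatorname{tr}(P_\nu(T)S_0)$, contradicting (15). Thus $S_f\in\overline{\mathcal R}$, and some element of $\mathcal R$ is $\prec cS_f$. ∎

The next lemma applies to the frozen and two-channel schemes. It also applies to the SDE itself, with $\Lambda$ the identity.

**Lemma 3 (Periodic profiles).** *Let $\frac12\le\theta\le\frac\rho{1+\rho}$, and let $p$ be a scalar $1$-periodic spline with nodes $\mathbb Z\cup(\mathbb Z+\theta)$ such that*

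$$
\int_0^1p\,\mathrm dt=1,\qquad\int_0^1(\Lambda p)^2\,\mathrm dt=\nu .
$$

*Suppose a continuous $K$ gives $\Sigma(T)\prec S_f$ in (5), where $T>0$. Then, for all large $N$, (2) can be met on an $N$-step mesh of ratio at most $\rho$ with $T\le t_N\le T+O(1/N)$.*

*Proof:* *Step 1 (a pulse).* The sampled integrator chain can be steered between any two states in $q$ equal steps. Take $L$ periods of $p$, and add $q$ steps of length $\theta$ at each end so that the spline starts and ends at rest. The result has $M=2L+2q$ steps and ratio at most $\rho$. Its length and its integral are both $L+O(1)$, and the squared $L^2$ norm of its image under $\Lambda$ is $\nu L+O(1)$.

Rescaling time and amplitude gives a spline $\pi$ on $[0,1]$, at rest at both ends, with $\int\pi=1$. Moreover, $\nu':=\int(\Lambda\pi)^2\to\nu$ as $L\to\infty$. Fix $L$ so large that $\Sigma(T)\prec S_f$ still holds at intensity $\nu'$.

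*Step 2 (initialization).* Write $N=JM+N'$ with $q\le N'<q+M$, and put $\Delta=T/J$. Begin with $N'$ equal steps, each $\Delta$ times the longest step of $\pi$. Use the first $q$ of them to bring $y$ to zero, and then keep it there. Rescaling these steps to unit length shows that $\sup_t\|v_t\|\le C\|y_0\|$ uniformly for small $\Delta$. Hence $r$ changes by $O(\Delta^{1/2})$ in $L^2$.

*Step 3 (feedback).* Append $J$ copies of the mesh of $\pi$, each scaled to length $\Delta$. On copy $j=0,\dots,J-1$, which starts at time $s_j$, apply

$$
v_t=\pi\big((t-s_j)/\Delta\big)\,K(j\Delta)\,r_{s_j}.
$$

This is generated by an admissible held input. Write $K=K(j\Delta)$ and $r=r_{s_j}$. Conditionally on $\mathcal F_{s_j}$, the state $r_{s_{j+1}}$ has mean $\big(I+\Delta(A+BK)+O(\Delta^2)\big)r$ and covariance

$$
\Delta\nu'\sum_iD_iKrr^\top K^\top D_i^\top+O(\Delta^2)\|r\|^2 .
$$

The second moments therefore follow Euler's method for (5) at intensity $\nu'$, up to a local error $O(\Delta^2)$. It follows that $\mathbb E[r_Nr_N^\top]$ converges to a matrix $\prec S_f$. Since $y_N=0$, condition (2) holds for large $N$. ∎

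**Lemma 4 (Continuous-time value).** *If $\nu>0$ and (6) holds, then $T_\nu^\star=\Theta_\nu(S_f)$. Regardless of (6), $T^\star>0$ unless $S_0\preceq S_f$.*

*Proof:* Suppose $T$ is feasible for the SDE at intensity $\nu$. By Itô's formula, (13) and (14), the function $t\mapsto\mathbb E[r_t^\top P_\nu(T-t)r_t]$ is nondecreasing. This gives (15), and Lemma 2 yields $T^\star_\nu\ge\Theta_\nu(S_f)$. The reverse inequality follows from Lemma 3 with $p\equiv1$, applied to the SDE with coefficients $\sqrt\nu D_i$. Finally, if $T^\star=0$, letting $T\to0$ in (15) gives $S_0\preceq S_f$. ∎

### B. Proof of Theorems 1 and 2

*Step 1 (upper bounds).* For uniform meshes, Lemmas 3 and 4 with $\theta=\frac12$ and $p\equiv1$ give $\limsup_N T_N^{\rm fr}(1)\le T^\star$.

Now let $\theta=\rho/(1+\rho)>\frac12$. Let $\mathcal B$ be the $1$-periodic extension of the Bernoulli polynomial of degree $q+1$ from $[0,1]$. We use the following classical facts [15].

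- The function $\mathcal B$ is of class $C^{q-1}$.
- For odd $q$, it is even and strictly monotone on $[\frac12,1]$.
- For even $q$, it is odd and its only zeros in $[0,1]$ are $0,\frac12,1$.

Put $s(t)=\mathcal B(t)-\mathcal B(t-\theta)$. The leading terms cancel on each step, so $s$ is a periodic spline with mean zero.

For odd $q$, we have $s(\theta)=-s(0)\ne0$. The profile $p=1+(2\theta-1)s/s(\theta)$ satisfies $p(0)=2(1-\theta)$ and $p(\theta)=2\theta$, so

$$
\nu=\theta p(0)^2+(1-\theta)p(\theta)^2=4\theta(1-\theta)=1/\kappa .
$$

Lemmas 3 and 4 give (ii) and the upper bound in (i).

For even $q$, we have $s(\theta)=s(0)\ne0$. The profile $p=1-s/s(0)$ vanishes at all nodes, so $\nu=0$. Fix any $T>0$, and consider the optimal feedback for $\dot r=Ar+Bv$ with cost $\int_0^T\|v\|^2\mathrm dt+\lambda\|r_T\|^2$. By controllability, its cost is at most $C\|r_0\|^2$ uniformly in $\lambda$. For large $\lambda$, its continuous gain therefore gives $\Sigma(T)\prec S_f$. Since $T$ was arbitrary, Lemma 3 yields $T_N^{\rm fr}(\rho)\to0$. The positivity of $T^\star$ is in Lemma 4.

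For fixed dilation bounds, apply the same construction with a ratio $\rho'>1$ satisfying $\rho'^2\sigma_{\min}<\sigma_{\max}$, and with $T=\rho'\sigma_{\min}$. Then $t_N/\rho'\le Nh_k\le\rho't_N$, so the bounds hold for large $N$. Every admissible mesh has $t_N\ge\sigma_{\min}$, and letting $\rho'\downarrow1$ completes (iii).

*Step 2 (change of variables).* It remains to prove the lower bounds when $q=1$ or $\rho=1$. We may assume that the lower limit $T$ of the optimal values is finite. Along a subsequence, choose feasible meshes and inputs with $t_N\to T$. Then $h:=\max_kh_k\le\rho t_N/N$, so $Nh^2\to0$. Constants below do not depend on the mesh or the input.

Set $h_{-1}=h_0$. We construct deterministic matrices $Z_k=O(h)$ such that $z_k=r_k-Z_ky_k$ satisfies

$$
z_{k+1}=e^{Ah_k}z_k+\big(\omega_kB+O(h^2)\big)v_k+\Gamma(h_k)\sum_iD_iv_k\Delta w_k^{(i)}. \tag{16}
$$

If $q=1$, the drift integral in (4) equals $B^-(h_k)v_k+B^+(h_k)v_{k+1}$, where $B^\pm(h_k)=h_kB/2+O(h^2)$. The choice $Z_k=B^+(h_{k-1})$ gives (16).

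If $\rho=1$, we seek matrices $\hat B,\Psi_0,\dots,\Psi_{q-1}$ such that

$$
\int_0^1e^{hA(1-t)}Bp(t)\,\mathrm dt=\hat Bp(0)+\sum_{j=0}^{q-1}\big(\Psi_jp^{(j)}(1)-e^{hA}\Psi_jp^{(j)}(0)\big)
$$

for all scalar polynomials $p$ of degree at most $q$. This is a square linear system. At $h=0$ it is invertible, since the $q+1$ functionals $p(0)$ and $p^{(j)}(1)-p^{(j)}(0)$ have no common nonzero null vector. Indeed, a polynomial of degree exactly $j+1$ has $p^{(j)}(1)\ne p^{(j)}(0)$. The solution is therefore smooth near $h=0$, and taking $p\equiv1$ shows that $\hat B=B+O(h)$. Applying the identity to each component of $t\mapsto v_{t_k+ht}$ gives (16) with

$$
z_k=r_k-\sum_{j=0}^{q-1}h^{j+1}\Psi_jv_k^{(j)}.
$$

*Step 3 (lower bound).* Fix $P_f\succ0$ and take $\nu=1/\kappa$, noting that $\kappa=1$ when $\rho=1$. Define

$$
P_k=P_\nu(t_N-t_k)-\kappa h_{k-1}Q\big(P_\nu(t_N-t_k)\big).
$$

These matrices are uniformly positive definite for small $h$. At step $k$, abbreviate $P=P_\nu(t_N-t_k)$, $Q=Q(P)$ and $R=R(P)$. Expand using (16), and drop the nonnegative term that is quadratic in the drift of $v_k$. This gives

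$$
\begin{aligned}
\mathbb E_k[z_{k+1}^\top P_{k+1}z_{k+1}]\ge{}&z_k^\top\big(P_{k+1}+h_k(A^\top P+PA)+O(h^2)\big)z_k\\
&+2z_k^\top\big(\omega_kPB+O(h^2)\big)v_k+h_kv_k^\top\big(R+O(h)\big)v_k .
\end{aligned}
$$

Minimize over $v_k$, using $h_k\ge h/\rho$. The result is the quadratic form in $z_k$ with matrix

$$
P_{k+1}+h_k(A^\top P+PA)-\frac{\omega_k^2}{h_k}Q+O(h^2).
$$

By (7) and the definition of $P_{k+1}$, this matrix dominates

$$
P_\nu(t_N-t_{k+1})+h_k(A^\top P+PA-\kappa Q)-\kappa h_{k-1}Q+O(h^2),
$$

which equals $P_k+O(h^2)$ by (14). Consequently,

$$
\mathbb E[z_N^\top P_Nz_N]\ge(1-Ch^2)^N\,\mathbb E[z_0^\top P_0z_0].
$$

By (2), $z_k-r_k=O(h)$ in $L^2$ for $k=0$ and $k=N$. Passing to the limit gives (15). Lemmas 2 and 4 now imply $T\ge T^\star_{1/\kappa}$, which proves Theorem 1 and Theorem 2(i). ∎

### C. Proof of Theorem 3

Write the coefficient in (9) as

$$
\ell(h)^\top[x;u]=\alpha(h)\big(v+\tfrac h2u\big)+\gamma(h)u+\epsilon(h)^\top r .
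$$

The assumptions on $\ell$ give $\alpha(h)=1+O(h)$, $\epsilon(h)=O(h)$ and

$$
\gamma(h)=\gamma_1h+\gamma_2h^2+o(h^2).
$$

For the midpoint scheme, $\gamma\equiv0$. Put $\delta_\rho=(\rho-1)/(\rho+1)$, so that $1-\delta_\rho^2=1/\kappa$.

*Step 1 (oscillating meshes and profiles).* Fix $T>2$, constants $\mu$ and $a$, and smooth functions $\delta,\varphi$ on $[0,T]$. We require $|\delta|\le\delta_\rho$ and $\varphi(0)=\varphi(T)=0$, and we take $\varphi\equiv0$ whenever $\gamma_1\ne0$. For even $N$, let $H=2T/N$ and

$$
h_k=\frac H2\big(1+(-1)^k\delta(jH)\big),\qquad k\in\{2j,2j+1\}.
$$

This mesh has length $T$ and ratio at most $\rho$. Let $p_N$ be piecewise linear with

$$
p_N(t_k)=\mu+(-1)^k\big(a+\varphi(t_k)/H\big).
$$

Its mean and slope on step $k$ are

$$
\bar p_k=\mu-(-1)^k\frac{h_k}{2H}\varphi'(t_k)+O(H),\qquad
\dot p_k=-\frac{(-1)^k}{h_k}\Big(2a+\frac{\varphi(t_k)+\varphi(t_{k+1})}H\Big).
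$$

Put $g=\varphi'/2+2\gamma_2\varphi$. Since $\gamma_1\varphi\equiv0$, we have uniformly in $k$

$$
\lambda_k:=\alpha(h_k)\bar p_k+\gamma(h_k)\dot p_k=\mu-(-1)^k\Big(2\gamma_1a+\frac{h_k}Hg(t_k)\Big)+o(1).
$$

With $\theta=(1+\delta)/2$, summing over pairs of steps gives $\sum_kh_k\lambda_k^2\to\beta_0$, where

$$
\beta_0=\int_0^T\Big[\theta\big(\mu-2\gamma_1a-\theta g\big)^2+(1-\theta)\big(\mu+2\gamma_1a+(1-\theta)g\big)^2\Big]\mathrm dt. \tag{17}
$$

Next let $f$ be smooth. Since $\bar p_k=O(1)$ and $\dot p_k=O(H^{-2})$,

$$
\int_{t_k}^{t_{k+1}}fp_N\,\mathrm dt=h_kf(t_k)\bar p_k+\frac{h_k^3}{12}f'(t_k)\dot p_k+O(H^2). \tag{18}
$$

Summing over pairs and using $h_{2j}^2-h_{2j+1}^2=H^2\delta(jH)$, we obtain

$$
\int_0^Tfp_N\,\mathrm dt\to\int_0^T\Big[\mu f-\delta\Big(\frac{f\varphi'}2+\frac{f'\varphi}6\Big)\Big]\mathrm dt. \tag{19}
$$

For $j=0,1$, let $b^{[j]}$ be this limit when $f(t)=e^{-\mathrm ijt}$.

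*Step 2 (choice of parameters).* We claim that the parameters can be chosen so that, for some $j\in\{0,1\}$,

$$
T\beta_0<\nu\,|b^{[j]}|^2. \tag{20}
$$

Let $\psi$ be a smooth cutoff that vanishes at $0$ and $T$ and equals $1$ on $[1,T-1]$, with $\psi$ and $\psi'$ bounded independently of $T$. In this step, $O(1)$ refers to $T\to\infty$.

- If $\gamma_1\ne0$, take $\mu=1$, $\delta\equiv\delta_\rho$, $a=\delta_\rho/(2\gamma_1)$ and $\varphi=0$. Then $b^{[0]}=T$ and $\beta_0=T/\kappa$.
- If $\gamma_1=0\ne\gamma_2$, take $\mu=1$, $\delta\equiv\delta_\rho$, $a=0$ and $\varphi=\delta_\rho\psi/(2\gamma_2)$. Again $b^{[0]}=T$. On $[1,T-1]$ we have $g=\delta_\rho$, and the integrand of (17) is
$$
1-2\delta_\rho^2+\big(\theta^3+(1-\theta)^3\big)\delta_\rho^2\le1/\kappa .
$$
Thus $\beta_0\le T/\kappa+O(1)$.
- If $\gamma_1=\gamma_2=0$, take $\mu=a=0$, $\varphi=\psi$ and $\delta(t)=\delta_\rho\sin t$. Then $g$ vanishes on $[1,T-1]$, so $\beta_0=O(1)$, while
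$$
b^{[1]}=\frac{\delta_\rho}6\int_0^T\sin t\,(\sin t+\mathrm i\cos t)\,\mathrm dt+O(1)=\frac{\delta_\rho T}{12}+O(1).
$$

In each case (20) holds for large $T$. In the third case, which includes the midpoint scheme, this is true for any $\nu>0$. Fix such a $T$, and choose $\beta>\beta_0$ and $0<s<|b^{[j]}|/2$ with

$$
T\beta<\nu\big(|b^{[j]}|-2s\big)^2. \tag{21}
$$

*Step 3 (feasibility in the model).* Put $b=[b^{[0]};\operatorname{Re}b^{[1]};\operatorname{Im}b^{[1]}]$ and

$$
S_0=\operatorname{diag}(1,\ bb^\top+s^2I),\qquad S_f=\operatorname{diag}(1+\beta,\ 2s^2I).
$$

Realize the initial state as $\xi_0=-b\eta+s\chi$, where $\eta\in\mathbb R$, $\chi\in\mathbb R^3$, $e_0$ and $v_0$ are independent, standard Gaussian and $\mathcal F_0$-measurable. Choose the input so that $v_k=\eta p_N(t_k)$ for $1\le k\le N-1$ and $v_N=0$.

On the first and last steps, $p_N$ is bounded because $\varphi$ vanishes at the endpoints. There $v=O(1)$ and $u=O(1/H)$ in $L^2$, so these two steps do not affect the limits (17) and (19).

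The free motion of $\xi$ is a rotation. By (19), $\xi_N$ therefore converges in $L^2$ to a rotation of $s\chi$. Each integral (18) is $O(H)$, so the $\xi_k$ are uniformly bounded in $L^2$. On the interior steps,

$$
e_{k+1}=e_k+\big(\eta\lambda_k+\epsilon(h_k)^\top r_k\big)\Delta w_k .
$$

Gronwall's inequality bounds $\mathbb Ee_k^2$ uniformly. Hence $\epsilon(h_k)^\top r_k=O(H)$ in $L^2$, and $\mathbb Ee_N^2\to1+\beta_0$.

Finally, $\mathbb E[e_N\mid\mathcal F_0]=e_0$, while $\xi_N$ is $\mathcal F_0$-measurable and independent of $e_0$. Thus

$$
\mathbb E[r_Nr_N^\top]\to\operatorname{diag}(1+\beta_0,\ s^2I)\prec S_f .
$$

For odd $N$, append one step with $u=0$, equal in length to the preceding step. We conclude that $\limsup_NT_N^\ell(\rho)\le T$.

*Step 4 (the SDE).* Suppose $t_f$ is feasible for the SDE at intensity $\tilde\nu>0$. The constraint on $e$ gives $\tilde\nu\,\mathbb E\int_0^{t_f}v^2\mathrm dt\le\beta$. The $L^2$ norm of $\zeta^{[j]}$ must fall from at least $|b^{[j]}|$ to at most $2s$. By Cauchy–Schwarz,

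$$
\big(|b^{[j]}|-2s\big)^2\le t_f\,\beta/\tilde\nu .
$$

Taking $\tilde\nu=\nu$ and $\tilde\nu=1$ and using (21) proves (10).

To see that $T^\star<\infty$, note that the smallest eigenvalue of the Gram matrix of $1,\cos t,\sin t$ on $[0,T']$ tends to infinity with $T'$. For large $T'$ there is thus a smooth $p$, compactly supported in $(0,T')$, with $\int p=b^{[0]}$, $\int e^{-\mathrm it}p=b^{[1]}$ and $\int p^2<\beta$. Bringing $v$ to zero quickly and then applying $v=\eta p$ satisfies (2).

Replacing $S_f$ by $cS_f$ with $c>1$ preserves feasibility and changes the lower bound on $t_f$ continuously. We may therefore choose $c$ close to $1$ so that (10) and Assumption 1 both hold. ∎

### D. Proof of Theorem 4

**Lemma 5 (Two moments control a spline).** *There is a constant $C(q,\rho)$ such that every spline $v$ on a mesh of ratio at most $\rho$ with $N\ge q$ steps satisfies*

$$
\int_0^{t_N}\|v\|^2\,\mathrm dt\le C(q,\rho)\int_0^{t_N}\|\Pi v\|^2\,\mathrm dt .
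$$

*Proof:* The mesh can be covered by windows of $q$ consecutive steps, with each step used at most twice. It suffices to treat a scalar spline on one window, rescaled to unit length.

Suppose that $\Pi v=0$ but $v\not\equiv0$. Choose a maximal run of $l\le q$ consecutive steps on none of which $v$ vanishes identically. On each of them, $v$ is orthogonal to the affine functions and so changes sign at least twice. Thus $v$ has at least $2l$ sign changes on the run.

Differentiation loses at most one sign change, and loses none if the function vanishes at an endpoint. If $l=q$, then $v^{(q)}$ has at least $2q-q=l$ sign changes. If $l<q$, the run borders a step on which $v\equiv0$. Then $v,\dots,v^{(q-1)}$ vanish at that endpoint, and $v^{(q)}$ has at least $2l$ sign changes. Both cases are impossible, because $v^{(q)}$ is constant on each of the $l$ steps.

Hence $\int(\Pi v)^2$ is a positive definite quadratic form in the initial state and the $q$ inputs that determine $v$. Both forms in the lemma depend continuously on the nodes, which range over a compact set. The uniform bound follows. ∎

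*Step 1 (upper bound).* Lemmas 3 and 4 with $p\equiv1$ give $\limsup_NT_N^\Pi(\rho)\le T^\star$.

*Step 2 (lower bound).* As in Appendix B, choose feasible meshes and inputs with $t_N\to T$, where $T$ is the lower limit of the optimal values and may be assumed finite. Put $h=\max_kh_k$. Fix $P_f\succ0$ and $\nu\in(0,1)$, and let $P_k=P_\nu(t_N-t_k)$.

Expand using (4) and (14), and drop the nonnegative term that is quadratic in the drift integral. With all integrals over step $k$,

$$
\begin{aligned}
\mathbb E_k[r_{k+1}^\top P_{k+1}r_{k+1}]\ge{}&r_k^\top\big(P_k+h_k\nu^{-1}Q(P_k)\big)r_k\\
&+\int\Big(2r_k^\top P_kBv+(\Pi v)^\top R(P_k)\Pi v\Big)\mathrm dt\\
&-Ch^2\|r_k\|^2-Ch\int\|v\|^2\mathrm dt .
\end{aligned}
$$

Since $\int v=\int\Pi v$ on the step, we may apply (13) to $\Pi v$. The remaining term $(1-\nu)R(P_k)$ dominates $c_0I$ for some $c_0>0$ independent of the mesh. Therefore

$$
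\mathbb E_k[r_{k+1}^\top P_{k+1}r_{k+1}]\ge(1-Ch^2)\,r_k^\top P_kr_k+\int\big(c_0\|\Pi v\|^2-Ch\|v\|^2\big)\mathrm dt .
$$

For large $N$, the powers $(1-Ch^2)^j$ with $0\le j\le N$ lie in $[\frac12,1]$. Iterating gives

$$
\operatorname{tr}(P_fS_f)\ge(1-Ch^2)^N\operatorname{tr}\big(P_\nu(t_N)S_0\big)+\mathbb E\int_0^{t_N}\Big(\frac{c_0}2\|\Pi v\|^2-Ch\|v\|^2\Big)\mathrm dt .
$$

By Lemma 5, the last term is nonnegative for small $h$. Let $N\to\infty$ and then $\nu\uparrow1$, using the continuous dependence of (14) on $\nu$. We obtain (15) with $\nu=1$, and Lemmas 2 and 4 give $T\ge T^\star$. ∎

## REFERENCES

[1] J. Pilipovsky, "Free final time adaptive mesh covariance steering via sequential convex programming," arXiv:2603.14868, 2026.

[2] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part I," *IEEE Trans. Autom. Control*, vol. 61, no. 5, 2016.

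[3] I. M. Balci and E. Bakolas, "Covariance steering of discrete-time linear systems with mixed multiplicative and additive noise," arXiv:2210.01743, 2022.

[4] F. Wang, S. Ganguly, and P. Tsiotras, "Covariance steering of discrete-time Markov jump linear systems with multiplicative noise," arXiv:2604.19994, 2026.

[5] A. Selim, F. Liu, S. Ganguly, and P. Tsiotras, "Continuous-time covariance steering with common free-final time: Finite-horizon solutions and infinite-horizon limits," arXiv:2608.10267, 2026.

[6] A. Nurkanović, M. Sperl, S. Albrecht, and M. Diehl, "Finite elements with switch detection for direct optimal control of nonsmooth systems," arXiv:2205.05337, 2022.

[7] G. Abadia-Doyle and A. V. Rao, "Modified Legendre-Gauss collocation method for solving optimal control problems with nonsmooth solutions," arXiv:2406.06824, 2024.

[8] J. Harzer, J. De Schutter, and M. Diehl, "Integration error regularization in direct optimal control using embedded Runge Kutta methods," arXiv:2503.12621, 2025.

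[9] M. P. Neuenhofen and E. C. Kerrigan, "An integral penalty-barrier direct transcription method for optimal control," arXiv:2009.06217, 2020.

[10] J. G. Gaines and T. J. Lyons, "Variable step size control in the numerical solution of stochastic differential equations," *SIAM J. Appl. Math.*, vol. 57, no. 5, 1997.

[11] J. Foster and A. Jelinčič, "On the convergence of adaptive approximations for stochastic differential equations," arXiv:2311.14201, 2023.

[12] K. J. Åström, P. Hagander, and J. Sternby, "Zeros of sampled systems," *Automatica*, vol. 20, no. 1, 1984.

[13] P. E. Kloeden and E. Platen, *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.

[14] S. Chen, X. Li, and X. Y. Zhou, "Stochastic linear quadratic regulators with indefinite control weight costs," *SIAM J. Control Optim.*, vol. 36, no. 5, 1998.

[15] *NIST Digital Library of Mathematical Functions*, Ch. 24, "Bernoulli and Euler polynomials."
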